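# Sharp continuity bounds and stability criteria for Stackelberg mean-field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-state, finite-horizon Stackelberg mean-field games in which the leader guards against the worst $\epsilon$-Nash equilibrium of her followers. An example of Guo, Hu and Zhang shows that her value can jump in $\epsilon$, which makes it unstable under model error. We ask how large such a jump can be, and which games have one.

We find the optimal modulus of continuity of the value in terms of a constant $\kappa$ that measures the failure of monotonicity. Jumps occur only at tolerances below $\kappa$, and the known example is extremal. The modulus also gives the exact minimax regret under model error.

We then ask when a fixed game of the followers is free of jumps for all added tolls and all Lipschitz leader rewards. With $C^2$ data, a disconnected equilibrium set rules this out. With population-independent transitions, we obtain two exact criteria. A smooth potential game is free of jumps if and only if it is monotone. An affine game in which every policy reaches every state at every time is free of jumps if and only if the game with the *transposed* interaction has a convex equilibrium set for every toll.

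## 1 Introduction

In a Stackelberg mean-field game, a leader commits to an action and a continuum of followers then play a mean-field game. The leader may be unable to select among their equilibria, and the followers may optimize only approximately. Guo, Hu and Zhang [7] therefore evaluate each action at the worst $\epsilon$-Nash equilibrium that it admits.

The resulting value is right-continuous in $\epsilon$, but a predator–prey example in [7] shows that it can jump. At a jump, an arbitrarily small model error can cost the leader a fixed amount. The remedy in [7] is to solve the estimated game with a slightly larger tolerance. The loss then tends to zero with the model error, at an unspecified rate.

This leaves open what causes the instability. The prey in the example have a strictly dominant action, so uniqueness of the equilibrium does not prevent it. Nor does the example tell a leader whether her own game is affected, or how much she could lose.

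**Our work.** We answer two questions.

The first is how large the instability can be. Theorem 3.2 gives the optimal modulus of continuity of the value over all games with monotonicity defect at most $\kappa$ and a given Lipschitz constant for the leader. The value is locally Lipschitz for $\epsilon>\kappa$. For $\epsilon<\kappa$, its normalized jump is at most $1-\epsilon/\kappa$. The predator–prey game attains the modulus exactly. Theorem 3.4 then determines the minimax regret over this class, including its constant, and shows that the relaxation of [7] attains it. These results allow population-dependent transitions and arbitrary action sets for the leader. They also extend to principal–agent problems, whose sensitivity with infinitely many actions was left open in [7].

The second question is which games are affected. We fix the followers' dynamics and interaction, and allow tolls to be added to their rewards.

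- With $C^2$ data, a disconnected equilibrium set forces a jump under some toll, at every sufficiently small positive tolerance (Theorem 4.3).
- For smooth potential games with population-independent transitions, Lasry–Lions monotonicity on the feasible flows is necessary and sufficient for the absence of jumps (Corollary 4.4).
- For affine games with population-independent transitions and a reachability condition, Theorem 4.6 gives a complete classification. The criterion is convexity of the equilibrium sets of an adjoint game. For generic interactions in this class, it is equivalent to uniqueness of the equilibrium under every toll.

**Other related works.** For one follower in a matrix game, Bai et al. [1] identify an unavoidable gap in learning the leader's value. Gan et al. [5] prove local Lipschitz continuity of a robust value at tolerances below an inducibility gap. Their condition concerns the leader's power to induce each response, whereas ours concern the interaction among followers. Lignola and Morgan [13] use approximate equilibria to regularize pessimistic problems. Li, Zhang and Zhu [12] study a robust leader in continuous time, and Iseri and Zhang [9] study set values of mean-field games. The last two works let the tolerance tend to zero.

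For smooth monotone problems, the gap function has no spurious stationary points [14] and decays exponentially along best-response dynamics [8]; see [15] for mean-field games. The smooth case $\kappa=0$ of Lemma 3.1 can be deduced from that decay.

The closest precedent for Theorem 4.6 is due to Cottle, Pang and Venkateswaran [3]. They show that a matrix is row sufficient exactly when, for all constant terms, every KKT point of the associated quadratic program solves the linear complementarity problem. They also show that this holds exactly when the transposed problems have convex solution sets. We adapt their duality. A jump, however, requires a local *minimum*, and in their setting a spurious KKT point need not lead to one: consider $x(q-x)$ on $[0,q]$. Producing local minima is our main task. Our proofs also use ideas from the reduction criteria of [2, 17], the normal map of [16], and the equilibrium parametrization and path following of [10, 6].

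**Organization of the paper.** Section 2 sets up the game. Section 3 gives the sharp bounds, and Section 4 gives the stability criteria. Proofs are collected in Section 5. Section 6 treats principal–agent problems and notes what remains open.

## 2 Mathematical Framework

### 2.1 Game setup

The followers have a finite state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, and an initial law $\mu_0$. Time runs over $0,\dots,T$. A *flow* is a vector $L=(L_t)_{t\le T}\in\mathbb R^n$ with $L_t\in\mathcal P(\mathcal S\times\mathcal A)$, where $n=(T+1)|\mathcal S||\mathcal A|$.

The leader picks an action $\alpha$ from an arbitrary nonempty set. This determines the followers' rewards $r_t(s,a,L_t)$ and transitions $P_t(s'|s,a,L_t)$, both continuous in $L_t$. We usually suppress $\alpha$, and write $r(L)\in\mathbb R^n$ for the vector of rewards.

Let $J^f(\pi,L)$ be the total expected reward of a follower who uses the randomized Markov policy $\pi$ against $L$. When all followers use $\pi$, they generate a flow by forward recursion. The set $K$ of these flows is compact. On $K$, define the continuous function

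$$G(L)=\max_\pi J^f(\pi,L)-\langle r(L),L\rangle ,$$

called the *exploitability*. The $\epsilon$-Nash equilibrium flows are those with $G(L)\le\epsilon$. An exact equilibrium exists by Kakutani's theorem.

A second description of $K$ will be useful. Let $\Sigma$ be the finite set of deterministic Markov policies. If each follower independently draws a policy from $m\in\mathcal P(\Sigma)$, forward recursion gives a flow $L(m)$, continuous in $m$. This flow is generated by its own conditional action laws, and each randomized policy corresponds to a product measure $m$. Hence $K=\{L(m):m\in\mathcal P(\Sigma)\}$. With $F_\sigma(m)=J^f(\sigma,L(m))$,

$$G(L(m))=\max_{y\in\mathcal P(\Sigma)}\langle F(m),y-m\rangle. \tag{2.1}$$

### 2.2 Game value

The leader's total expected reward $R(\alpha,L)$ is bounded, and continuous in $L$. Following [7], her objective and value are

$$J_\epsilon(\alpha)=\min\{R(\alpha,L):L\in K,\ G(L)\le\epsilon\},\qquad V(\epsilon)=\sup_\alpha J_\epsilon(\alpha).$$

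Both are nonincreasing in $\epsilon$, and $J_\epsilon(\alpha)$ is right-continuous by compactness. In [7], $R$ is generated by a Markov chain for the leader. Every $R$ constructed below has the form $\sum_t r^\ell_t(L_t)$ with Lipschitz summands, so it belongs to that model.

Write $|m'-m|=\frac12\|m'-m\|_1$.

**Definition 2.1.** For $\kappa,\Lambda\ge0$, a game belongs to $\mathcal G(\kappa,\Lambda)$ if, for all $\alpha,m,m'$,

$$\langle F(m')-F(m),m'-m\rangle\le\kappa|m'-m|^2,\qquad |R(\alpha,L(m'))-R(\alpha,L(m))|\le\Lambda|m'-m|.$$

Every game with bounded, uniformly Lipschitz data belongs to such a class. If transitions do not depend on the population, the first left-hand side equals $\langle r(L')-r(L),L'-L\rangle$, where $L=L(m)$ and $L'=L(m')$. In that case $\kappa=0$ is the Lasry–Lions monotonicity condition [11] on $K$.

For $0\le\epsilon<\epsilon'$, let $\omega_\kappa(\epsilon,\epsilon')$ be the unique $\lambda\in(0,1]$ with

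$$(1-\lambda)(\epsilon'+\kappa\lambda)=\epsilon. \tag{2.2}$$

Explicitly,

$$\omega_\kappa(\epsilon,\epsilon')=\frac{2(\epsilon'-\epsilon)}{\epsilon'-\kappa+\sqrt{(\epsilon'-\kappa)^2+4\kappa(\epsilon'-\epsilon)}}.$$

### 2.3 Example

**Example 2.2 (Predator and prey).** Take $T=0$, one state, and a parameter $c\ge0$. A fraction $p$ of the prey is exposed and earns $-c-\kappa(1-p)$. The others shelter and earn $0$. The predator earns $\Lambda(1-p)$.

This game belongs to $\mathcal G(\kappa,\Lambda)$. With $\lambda=1-p$, its exploitability is $(1-\lambda)(c+\kappa\lambda)$. Therefore

$$J_\epsilon=\Lambda\,\omega_\kappa(\epsilon,c)\quad\text{for }\epsilon<c,\qquad J_\epsilon=0\quad\text{for }\epsilon\ge c. \tag{2.3}$$

For $\kappa=\Lambda=1$, this is a one-period form of the example in [7, Section 4.1].

## 3 Sharp Regularity and Sensitivity of the Game Value

### 3.1 The optimal modulus of continuity

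The bounds of this section come from letting a fraction $\lambda$ of the followers reach an equilibrium among themselves while the rest keep their policies.

**Lemma 3.1.** Consider a game in $\mathcal G(\kappa,\Lambda)$ and fix the leader's action. For every $m$ and $\lambda\in(0,1]$, there is $m'$ such that

$$|m'-m|\le\lambda,\qquad G(L(m'))\le(1-\lambda)\big(G(L(m))+\kappa\lambda\big).$$

**Theorem 3.2.** For every game in $\mathcal G(\kappa,\Lambda)$, every $\alpha$, and $0\le\epsilon<\epsilon'$,

$$J_\epsilon(\alpha)-J_{\epsilon'}(\alpha)\le\Lambda\omega_\kappa(\epsilon,\epsilon'),\qquad V(\epsilon)-V(\epsilon')\le\Lambda\omega_\kappa(\epsilon,\epsilon').$$

Example 2.2 with $c=\epsilon'$ gives equality. In particular, $V$ is continuous at every positive $\epsilon\ge\kappa$. For $0<\epsilon<\kappa$, the largest possible jump at $\epsilon$ is exactly $\Lambda(1-\epsilon/\kappa)$.

### 3.2 The minimax regret under model error

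Hats will denote quantities in an estimated model.

**Definition 3.3.** Two games with the same horizon, states and action sets are *$(\delta,\eta)$-close* if, for all $\alpha,\sigma,m$,

$$|F_\sigma(m)-\hat F_\sigma(m)|\le\delta,\qquad |R(\alpha,L(m))-\hat R(\alpha,\hat L(m))|\le\eta.$$

An error of $\delta_r$ in each one-period reward gives $\delta=\eta=(T+1)\delta_r$. The definition also allows errors in the transitions. The *regret* of an action $\hat\alpha$ is $V(\epsilon)-J_\epsilon(\hat\alpha)$, computed in the true game.

**Theorem 3.4.** Let $\epsilon,\eta\ge0$ and $\delta>0$, and set

$$\Delta=\Lambda\,\omega_\kappa(\epsilon,\epsilon+4\delta)+2\eta.$$

(a) Suppose the true game is in $\mathcal G(\kappa,\Lambda)$ and the estimate is $(\delta,\eta)$-close to it. An action that maximizes $\hat J_{\epsilon+2\delta}$ to within $\gamma\ge0$ has regret at most $\Delta+\gamma$.

(b) For every $k\ge2$, there is an estimate with $k$ leader actions with the following property. Every randomized choice of action has expected regret at least $(1-1/k)\Delta$ in some game of $\mathcal G(\kappa,\Lambda)$ that is $(\delta,\eta)$-close to the estimate. This game differs from the estimate only in its rewards.

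Thus $\Delta$ is the exact minimax regret over the class. For reward errors, $2\delta$ is the smallest relaxation admitted in [7, Section 4.2], so that choice is minimax optimal. There are three regimes as $\delta\downarrow0$:

$$\omega_\kappa(\epsilon,\epsilon+4\delta)\sim\begin{cases}4\delta/(\epsilon-\kappa),&\epsilon>\kappa,\\ 2\sqrt{\delta/\kappa},&\epsilon=\kappa>0,\\ 1-\epsilon/\kappa,&\epsilon<\kappa.\end{cases}$$

Below the threshold, the convergence proved in [7] holds for each fixed game, but no rule makes it uniform over the class when $\Lambda>0$.

## 4 Stability Criteria for the Followers' Game

We now fix the followers' game. A *toll* is a vector $b\in\mathbb R^n$, with entries of either sign, that changes the rewards to $r(L)+b$. It leaves $K$ unchanged. Write $G_b$ for the new exploitability and $E(b)=\{L\in K:G_b(L)=0\}$ for the set of equilibrium flows. Distances between flows are measured in $\ell^1$.

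**Definition 4.1.** The followers' game is *stable* if $\epsilon\mapsto J_\epsilon$ is continuous on $[0,\infty)$ for every toll and every Lipschitz leader reward $R$.

At a positive tolerance, this continuity is equivalent to robustness of $J_\epsilon$ under model error. One direction follows from (5.1) below. For the other, multiplying the followers' rewards, tolls included, by $1+\delta$ changes $J_\epsilon$ into $J_{\epsilon/(1+\delta)}$.

**Proposition 4.2.** Fix a toll $b$ and $\epsilon>0$. The objective is continuous at $\epsilon$ for every Lipschitz $R$ if and only if $G_b$ has no local minimizer on $K$ with value $\epsilon$. If $L^*$ has value $\epsilon$ and minimizes $G_b$ on the open ball of radius $\rho$ around it, then $R(L)=\|L-L^*\|_1$ gives a jump of at least $\rho$.

### 4.1 Disconnected equilibria force instability

The next result allows the transitions to depend on the population.

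**Theorem 4.3.** Suppose $r_t$ and $P_t$ are $C^2$ in $L_t$ on a neighborhood of the simplex, and $E(b_0)$ is disconnected for some toll $b_0$. Then there are $\rho,\bar\epsilon>0$ such that, for every $\epsilon\in(0,\bar\epsilon)$, some toll and some $1$-Lipschitz leader reward give a jump of at least $\rho$ at $\epsilon$. The tolls can be chosen in a bounded set.

**Corollary 4.4.** Suppose the transitions do not depend on the population, and $r=\nabla\varphi$ for a $C^\infty$ function $\varphi$. The game is stable if and only if $\varphi$ is concave on $K$, that is, if and only if the Lasry–Lions condition holds on $K$.

This covers rewards $c_t(s,a)+g_{t,s}\big(\sum_{a'}L_t(s,a')\big)$ with smooth $g_{t,s}$.

### 4.2 Classification of affine games

Without a potential, monotonicity is no longer necessary.

**Assumption 4.5.** The transitions do not depend on the population. The rewards are $r(L)=r^0+ML$, where $M$ is block diagonal in time. Under every policy, every state has positive probability at every time.

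The last condition holds, for instance, when $\mu_0$ and all transitions have full support. The *adjoint game* has the same dynamics, with $M^\top$ in place of $M$. It reverses the direction of every externality.

Fix $\sigma\in\Sigma$. The entries $L_t(s,a)$ with $a\ne\sigma_t(s)$ form a vector $x\in\mathbb R^d$, where $d=(T+1)|\mathcal S|(|\mathcal A|-1)$. The forward equations determine the other entries recursively, so that $L=L^\sigma+B_\sigma x$, where $L^\sigma$ is the flow of $\sigma$. Define

$$N_\sigma=-B_\sigma^\top MB_\sigma .$$

Its $(i,j)$ entry is the effect of the mass using deviation $j$ on the cost of deviation $i$.

Let $\circ$ denote the entrywise product. A matrix $N$ is *row sufficient* [3] if $v\circ N^\top v\le0$ implies $v\circ N^\top v=0$.

**Theorem 4.6.** Under Assumption 4.5, the following are equivalent.

1. The game is stable.
2. $N_\sigma$ is row sufficient for every $\sigma\in\Sigma$.
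3. For every toll, the adjoint game has a convex set of equilibrium flows.
4. For every toll and every Lipschitz $R$, the map $\epsilon\mapsto J_\epsilon$ is locally Lipschitz on $(0,\infty)$.

**Corollary 4.7.** Under Assumption 4.5, a game with a unique equilibrium flow for every toll is stable. The converse holds when no principal minor of any $N_\sigma$ vanishes. For fixed dynamics, this condition holds for all block diagonal $M$ outside a proper algebraic subset.

The transpose in Theorem 4.6 cannot be dropped.

**Example 4.8 (Cars and trucks).** Let $T=0$, with two states of mass $1/2$ each. Followers either stay home, at zero cost, or drive. Let $x_1,x_2\in[0,1/2]$ be the driving masses. Only the second type causes congestion, and the costs of driving are

$$z_1=x_2-\tfrac14,\qquad z_2=x_2-\tfrac18.$$

Up to sign changes of coordinates, every $N_\sigma$ equals $N=\begin{pmatrix}0&1\\0&1\end{pmatrix}$. Since $v\circ Nv=(v_1v_2,v_2^2)$, the matrix $N^\top$ is row sufficient. By Theorem 4.6, the adjoint game is stable, and the present game has a convex equilibrium set for every toll.

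Nevertheless, the objective jumps for $R=x_1$. We have $G(0,1/4)=1/32$. If $x_2\ge1/4$, then $G\ge x_2z_2\ge1/32$. If $x_2=1/4-h$ with $h>0$, and $x_1\le1/8$, then

$$G\ge\tfrac38h+(\tfrac14-h)(\tfrac18-h)=\tfrac1{32}+h^2.$$

Hence $J_{1/32}=0$, while $J_\epsilon\ge1/8$ for $\epsilon<1/32$. It also follows that the adjoint game, although stable, has a nonconvex equilibrium set for some toll.

## 5 Proofs for the Main Results

**Proof of Lemma 3.1.** By Kakutani's theorem, there is $y\in\mathcal P(\Sigma)$ that maximizes $\langle F(m'),\cdot\rangle$ at $m'=(1-\lambda)m+\lambda y$. Then $|m'-m|\le\lambda$, and Definition 2.1 gives $\langle F(m')-F(m),y-m\rangle\le\kappa\lambda$. By (2.1),

$$G(L(m'))=(1-\lambda)\langle F(m'),y-m\rangle\le(1-\lambda)\big(G(L(m))+\kappa\lambda\big).\qquad\square$$

**Proof of Theorem 3.2.** Let $L(m)$ attain $J_{\epsilon'}(\alpha)$, and apply Lemma 3.1 with $\lambda=\omega_\kappa(\epsilon,\epsilon')$. By (2.2), $L(m')$ is an $\epsilon$-Nash flow. Thus $J_\epsilon(\alpha)\le J_{\epsilon'}(\alpha)+\Lambda\lambda$. Taking suprema gives the bound for $V$, and (2.3) gives equality in the example. The statements about jumps follow by letting the two tolerances approach each other. $\square$

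**Proof of Theorem 3.4.** By (2.1), the exploitabilities of any $m$ in the two models differ by at most $2\delta$. Hence, for every $\alpha$,

$$J_{\epsilon+4\delta}(\alpha)-\eta\le\hat J_{\epsilon+2\delta}(\alpha)\le J_\epsilon(\alpha)+\eta. \tag{5.1}$$

By Theorem 3.2, $\hat J_{\epsilon+2\delta}(\alpha)-J_\epsilon(\alpha)$ lies in $[\eta-\Delta,\eta]$ for every $\alpha$. This proves (a).

For (b), let each of the $k$ actions in the estimate lead to Example 2.2 with $c=\epsilon+2\delta$. Shifting the two rewards of the prey by $\delta$ in opposite directions has the same effect on $G$ as changing $c$ by $2\delta$. Use such shifts to define true games indexed by $j=1,\dots,k$:

- Action $j$ has $c=\epsilon+4\delta$, and $\eta$ is added to the leader's reward.
- Every other action has $c=\epsilon$, and $\eta$ is subtracted from her reward.

These games lie in $\mathcal G(\kappa,\Lambda)$ and are $(\delta,\eta)$-close to the estimate. By (2.3), every action other than $j$ has regret $\Delta$ in game $j$. Any randomized choice selects some $j$ with probability at most $1/k$. $\square$

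**Proof of Proposition 4.2.** For $L^*$ and $R$ as stated, $J_\epsilon=0$. Every flow with $G_b<\epsilon$ is at distance at least $\rho$ from $L^*$, which gives the jump.

Conversely, suppose there is no local minimizer with value $\epsilon$. A flow attaining $J_\epsilon$ is then a limit of flows with $G_b<\epsilon$. This gives left-continuity, and right-continuity always holds. $\square$

**Proof of Theorem 4.3.** A *piece* of a compact set is a nonempty subset that is relatively open and closed. A piece $Z$ of $E(b)$ *persists* if every neighborhood of $Z$ meets $E(b')$ for all $b'$ close enough to $b$.

*Step 1. A piece that does not persist gives the conclusion.* For such a piece, there are $\rho>0$ and $b_k\to b$ such that the compact set

$$U=\{L\in K:\operatorname{dist}(L,Z)\le2\rho\}$$

satisfies $U\cap E(b)=Z$ and $U\cap E(b_k)=\emptyset$. By compactness, there is $c_0>0$ such that $G_{b'}>c_0$ on $\{L\in U:\operatorname{dist}(L,Z)\ge\rho\}$ for all $b'$ in a ball around $b$.

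Fix a $b_k$ in this ball. The continuous function $b'\mapsto\min_UG_{b'}$ vanishes at $b$ and is positive at $b_k$. It therefore takes every sufficiently small value $\epsilon\in(0,c_0)$ in the ball. A corresponding minimizer lies within $\rho$ of $Z$, so it minimizes $G_{b'}$ on its own ball of radius $\rho$. Proposition 4.2 applies.

We may now suppose that every piece of every $E(b)$ persists, and seek a contradiction. Split $E(b_0)$ into two pieces with disjoint open neighborhoods. For $b$ near $b_0$, the set $E(b)$ lies in their union and meets both. Thus $E(b)$ is disconnected for all $b$ in an open set $O$.

*Step 2. Parametrizing the equilibria.* For $q\in\mathbb R^n$, let $\pi_t(\cdot|s)$ be the Euclidean projection of $q_t(s,\cdot)$ onto $\mathcal P(\mathcal A)$, and put $Q=q-\pi$. This is a bijection from $\mathbb R^n$ onto the pairs $(\pi,Q)$ in which each $\pi_t(\cdot|s)$ is supported on the maximizers of $Q_t(s,\cdot)$. Let $L=\mathsf L(q)$ be the flow generated by $\pi$. With the sum omitted at $t=T$, define

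$$\Phi(q)_t(s,a)=Q_t(s,a)-r_t(s,a,L_t)-\sum_{s'}P_t(s'|s,a,L_t)\max_{a'}Q_{t+1}(s',a').$$

Then $\Phi(q)=b$ says that $Q$ is the optimal action-value function against $L$ under the toll $b$. Bounded tolls give bounded $Q$, so $\Phi$ is proper.

For any $L\in K$ and its optimal action-value function $Q$, telescoping gives

$$G_b(L)=\sum_{t,s,a}L_t(s,a)\Big(\max_{a'}Q_t(s,a')-Q_t(s,a)\Big).$$

It follows that $\mathsf L$ maps $\Phi^{-1}(b)$ onto $E(b)$. The fibers of this map are convex. Indeed, $L$ determines $Q$ and determines $\pi$ at states of positive mass, while elsewhere $\pi$ is any law on the maximizers of $Q$.

Consequently, a piece $Z$ of $\Phi^{-1}(b)$ is a union of fibers, and $\mathsf L(Z)$ is a piece of $E(b)$. If $b_k\to b$, persistence gives flows in $E(b_k)$ that approach $\mathsf L(Z)$. Their lifts to $\Phi^{-1}(b_k)$ are bounded and have all their limit points in $Z$. We obtain:

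> (P) Every neighborhood of a piece of $\Phi^{-1}(b)$ meets $\Phi^{-1}(b')$ for all $b'$ near $b$.

*Step 3. Choosing a line of tolls.* Fix $a_0\in\mathcal A$ and put $e_t(s,a)=\mathbf 1_{\{a=a_0\}}$. Under the toll $b+\tau e$, backward induction gives, as $\tau\to+\infty$,

$$Q_t(s,a)=\tau\mathbf 1_{\{a=a_0\}}+(T-t)\tau+O(1),$$

uniformly over flows. For large $\tau$, the only optimal action is $a_0$, so $\Phi^{-1}(b+\tau e)$ is a single point.

The supports of $\pi$ and the maximizer sets of $Q$ divide $\mathbb R^n$ into a finite polyhedral complex. On each closed $n$-cell, $\pi$, $Q$ and $\max Q$ are affine. Hence $\Phi$ agrees there with a $C^2$ map defined near the cell.

Let $\Psi$ be $\Phi$ followed by projection onto $\mathbb R^n/\mathbb Re$. By Sard's theorem, we can choose $b\in O$ whose projection is a regular value of $\Psi$ on the relative interior of every cell. In particular,

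$$\Gamma=\Phi^{-1}(b+\mathbb Re)$$

misses all cells of dimension below $n-1$. Inside an $n$-cell, $\Gamma$ is a curve. At a point of an $(n-1)$-cell, the derivative of $\Psi$ along the cell is invertible, so the implicit function theorem gives one half-arc on each side. Thus $\Gamma$ is a topological one-manifold without boundary. Define the continuous proper function $\tau$ on $\Gamma$ by $\Phi(q)=b+\tau(q)e$.

*Step 4. The contradiction.* On a compact arc of $\Gamma$, the maximum $\tau^*$ of $\tau$ cannot exceed both endpoint values. Otherwise the maximizers would form a piece of $\Phi^{-1}(b+\tau^*e)$, and some neighborhood of that piece would miss $\Phi^{-1}(b+\tau'e)$ for all $\tau'>\tau^*$. This contradicts (P). The same argument applies to minima, and it excludes components that are circles.

Each component is therefore a line. By properness, $|\tau|\to\infty$ at both ends. By the preceding paragraph, the two limits have opposite signs, and $\tau$ is constant between any two points of equal height. So $\tau$ maps each component onto $\mathbb R$ with connected level sets.

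For large $\tau$ the level set in $\Gamma$ is a single point, so $\Gamma$ has one component. Hence $\Phi^{-1}(b)$ is connected, and so is its image $E(b)$. This contradicts $b\in O$. $\square$

**Proof of Corollary 4.4.** If $\varphi$ is concave on $K$, Theorem 3.2 applies with $\kappa=0$ for every toll. Together with right-continuity at $0$, this gives stability.

Conversely, suppose the game is stable. By Theorem 4.3, each $E(b)$ is connected. The set $K$ is a polytope, and $E(b)$ consists of the points satisfying the first-order condition for maximizing $\varphi_b=\varphi+\langle b,\cdot\rangle$ over $K$. Sard's theorem, applied to the relative interior of each face, shows that $\varphi_b(E(b))$ has measure zero. Being connected, it is a single point. Since $E(b)$ contains a global maximizer, all its points are global maximizers.

Every $L\in K$ lies in $E(-\nabla\varphi(L))$. Therefore $\varphi(L')\le\varphi(L)+\langle\nabla\varphi(L),L'-L\rangle$ for all $L,L'\in K$, which is concavity. $\square$

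**Proof of Theorem 4.6.** We first record some geometry. Here $K$ is the convex hull of the flows $L^\sigma$. In the coordinates of a policy $\sigma$, we have $K\subset\mathbb R^d_+$ and

$$G_b(x)=\max_{y\in K}\langle z(x),x-y\rangle,\qquad z(x)=-B_\sigma^\top(r(L)+b)=z(0)+N_\sigma x. \tag{5.2}$$

Since $B_\sigma$ is injective, a toll can give $z$ any prescribed value at one point.

Call $\sigma$ *adapted* to $L$ if $L_t(s,\sigma_t(s))>0$ for all $t,s$. By Assumption 4.5, every $L\in K$ has an adapted policy. In its coordinates, $K$ coincides with $\mathbb R_+^d$ near $L$. The equilibria near $L$ are then exactly the nearby solutions of

$$x\ge0,\qquad z(x)\ge0,\qquad x\circ z(x)=0. \tag{5.3}$$

Each $\sigma$ is adapted to $L^\sigma$. So $[0,2\theta]^d\subset K$ for some $\theta>0$, and the faces through $L^\sigma$ are the sets $Y_I=\{x\in K:x_{I^c}=0\}$.

We also use the normal map [16, 4]. Identify the affine hull of $K$ with a Euclidean space. Let $\Pi$ be the projection onto $K$, and let $c(x)$ represent the cost functional $-(r+b)$ at $x$. Put

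$$f(p)=c(\Pi p)+p-\Pi p.$$

The map $x\mapsto x-c(x)$ is a homeomorphism from $E(b)$ onto $f^{-1}(0)$. Since $f-\mathrm{id}$ is bounded, $f$ has Brouwer degree one on large balls.

The map $f$ is affine on each cell $Y+\mathcal N(Y)$, where $Y$ is a face and $\mathcal N(Y)$ is its normal cone. Its derivative there is $Dc\,P_Y+\mathrm{Id}-P_Y$, where $P_Y$ projects orthogonally onto the direction space of $Y$. For $Y=Y_I$, its determinant thus has the sign of $\det(N_\sigma)_{II}$. Empty determinants equal one.

*Step 1. Statement 1 implies that all principal minors are nonnegative.* Suppose $\det(N_\sigma)_{II}<0$. Choose a toll with $z(\theta\mathbf 1_I)=\mathbf 1_{I^c}$. Then $\theta\mathbf 1_I$ is an equilibrium, and the corresponding zero of $f$ is interior to the cell of $Y_I$. This zero is isolated and has degree $-1$. There must be another zero, so $E(b)$ is disconnected. By Theorem 4.3, the game is not stable.

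*Step 2. Statement 1 implies statement 2.* Suppose the game is stable but $N=N_\sigma$ is not row sufficient. Among the vectors $v$ with $0\ne v\circ N^\top v\le0$, choose one whose support $U$ is smallest. Subject to this, make the nonempty set

$$I=\{j\in U:(N^\top v)_j\ne0\}$$

smallest. Put $I_0=U\setminus I$ and $A=N_{UU}$, and regard $v$ as an element of

$$W=\{u\in\mathbb R^U:(A^\top u)_{I_0}=0\}.$$

We claim that $I$ is a singleton $\{i\}$, and that

$$u\mapsto\big(u_i,(A^\top u)_i\big)\ \text{ is an isomorphism from $W$ onto $\mathbb R^2$.} \tag{5.4}$$

We have $(A^\top+D)v=0$ for a diagonal matrix $D$ that is positive on $I$ and zero on $I_0$. For any diagonal $D'$ supported on $I$,

$$\det(A^\top+D')=\sum_{H\subset I}\det A_{U\setminus H,\,U\setminus H}\prod_{j\in H}D'_{jj}. \tag{5.5}$$

The coefficients are nonnegative by Step 1, and the sum vanishes at $D$. Hence they all vanish, and every such $A^\top+D'$ has a nonzero kernel vector. This vector lies in $W$. Taking $D'=0$ shows that $\dim W\ge2$, since $A^\top v\ne0$.

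Consider the polyhedral cone

$$\mathcal C=\{u\in W:\ u_jv_j\ge0\ \ (j\in U),\quad (A^\top u)_j(A^\top v)_j\ge0\ \ (j\in I)\}.$$

It is pointed, it has $v$ in its interior relative to $W$, and its elements satisfy $u\circ A^\top u\le0$. A boundary point has either a smaller support than $v$, or the same support and a smaller set $I$. By minimality, $u\circ A^\top u=0$ on the boundary.

Fix $i\in I$. The boundary of $\mathcal C$ lies in the union of the hyperplanes $\{u_i=0\}$ and $\{(A^\top u)_i=0\}$ of $W$. So $\mathcal C$ has at most two facets. A pointed cone of full dimension has at least $\dim W$ facets. Thus $\dim W=2$ and the two hyperplanes are distinct, which proves (5.4).

If $I$ contained another index $k$, we could form $D'$ by changing only $D_{kk}$. By row $i$ and (5.4), a nonzero kernel vector of $A^\top+D'$ would be a multiple of $v$. This contradicts row $k$, and proves the claim.

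Now let $\xi$ be supported on $U$, with $(N\xi)_{I_0}=0$. For $u\in W$, the identity $\langle u,A\xi\rangle=\langle A^\top u,\xi\rangle$ reads

$$u_i(N\xi)_i=(A^\top u)_i\,\xi_i.$$

By (5.4), $\xi_i=(N\xi)_i=0$. By linearity, there is therefore $C>0$ such that, for all $\xi\in\mathbb R^d$ and $\zeta=N\xi$,

$$|\xi_i|+|\zeta_i|\le C\big(\|\xi_{U^c}\|_1+\|\zeta_{I_0}\|_1\big). \tag{5.6}$$

Let $\beta=\min\{\theta,\theta/(4C)\}$. Choose a point and a toll with

$$x^*=\theta\mathbf 1_{I_0}+\beta\mathbf 1_{\{i\}},\qquad z(x^*)=\theta\mathbf 1_{U^c}+\beta\mathbf 1_{\{i\}}.$$

Then $G_b(x^*)=\beta^2$. Let $x^*+\xi\in K$ be close to $x^*$, and put $\zeta=N\xi$. In (5.2), take $y_j=2\theta$ if $j\in I_0$ and $\zeta_j<0$, and $y_j=0$ otherwise. This gives

$$\begin{aligned}G_b(x^*+\xi)&\ge\tfrac\theta2\big(\|\xi_{U^c}\|_1+\|\zeta_{I_0}\|_1\big)+(\beta+\xi_i)(\beta+\zeta_i)\\&\ge\tfrac\theta2\big(\|\xi_{U^c}\|_1+\|\zeta_{I_0}\|_1\big)+\beta^2-2\beta\big(|\xi_i|+|\zeta_i|\big)\ \ge\ \beta^2,\end{aligned}$$

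where the last inequality uses (5.6). Thus $x^*$ is a local minimizer with positive value. By Proposition 4.2, this contradicts stability.

*Step 3. Statement 2 implies statement 3.* In this step, (5.3) and $f$ refer to the adjoint game. Its matrices $A=N_\sigma^\top$ satisfy

$$\xi\circ A\xi\le0\ \Longrightarrow\ \xi\circ A\xi=0. \tag{5.7}$$

Their principal minors are nonnegative. Indeed, a negative minor would give a negative real eigenvalue of a principal submatrix, whose eigenvector violates (5.7).

If $(x,z)$ and $(x',z')$ solve (5.3), then

$$(x-x')\circ(z-z')=-x\circ z'-x'\circ z\le0.$$

By (5.7), both cross products vanish, so the whole segment solves (5.3). The equilibrium set is therefore locally convex. It is compact, so it has finitely many components. Each is convex by the Tietze–Nakajima theorem, which states that a closed, connected, locally convex subset of $\mathbb R^d$ is convex. It remains to show that there is only one component.

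Take an extreme point $x$ of a component, and use the coordinates of an adapted policy. Put

$$I_-=\{j:x_j>0\}\ \subset\ I_+=\{j:z_j(x)=0\}.$$

Let $D$ be the diagonal indicator matrix of $I_+\setminus I_-$. Suppose $(A_{I_+I_+}+D)\xi=0$, and extend $\xi$ by zero. By (5.7), $\xi$ is supported on $I_-$ and $(A\xi)_{I_+}=0$. Then $x\pm t\xi$ are equilibria for all small $t$, so $\xi=0$. Consequently,

$$0\ne\det(A_{I_+I_+}+D)=\sum_{I_-\subset I\subset I_+}\det A_{II}.$$

Choose an $I$ in this sum with $\det A_{II}>0$. The zero of $f$ corresponding to $x$ lies in the closed cell of $Y_I$, on which $f$ is invertible.

Let $\Omega$ be a bounded open set isolating this component of $f^{-1}(0)$. Then $f(\Omega)$ contains an open set with $0$ in its closure. Choose a sufficiently small value in that open set, outside the images of all cell boundaries and singular cells. It has a preimage in $\Omega$, and all its preimages have positive Jacobian. Thus each component has degree at least one. The total degree is one, so there is a single component.

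*Step 4. Statement 3 implies statement 4.* Return to flow coordinates. Write $g(L)=r(L)+b$, and let $Y(L)$ be the face of $K$ maximizing $\langle g(L),\cdot\rangle$. By Danskin's theorem, the smallest directional derivative of $G_b$ towards a point of $K$ is

$$\psi(L)=\min_{L'\in K}\ \max_{y\in Y(L)}\big\langle M^\top(y-L)-g(L),\,L'-L\big\rangle .$$

Suppose $\psi(L)\ge0$. By the minimax theorem, some $y\in Y(L)$ satisfies

$$\big\langle g(L)+M^\top(L-y),\,L'-L\big\rangle\le0\qquad\text{for all }L'\in K.$$

Hence both $L$ and $y$ are equilibria of the adjoint game with the tolled rewards

$$g^*(w)=g(L)+M^\top(w-y).$$

By statement 3, every interior point $w$ of the segment between them is an equilibrium, so $\langle g^*(w),y-L\rangle=0$. Letting $w\to y$ gives $G_b(L)=\langle g(L),y-L\rangle=0$. This conclusion is immediate if $y=L$.

Thus $\psi<0$ wherever $G_b>0$. The correspondence $Y$ has a closed graph, so $\psi$ is upper semicontinuous. For each $\epsilon_0>0$, compactness gives $\gamma>0$ with $\psi\le-\gamma$ on $\{G_b\ge\epsilon_0\}$.

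Let $\epsilon_0\le\epsilon<\epsilon'$, and let $\bar L$ attain $J_{\epsilon'}$. With $\nu=\gamma/(2\operatorname{diam}K)$, minimize

$$(G_b(L)-\epsilon)^++\nu\|L-\bar L\|_1$$

over $K$. A minimizer has $G_b(L)\le\epsilon$, since otherwise it would have a descent direction. Comparison with $\bar L$ gives $\nu\|L-\bar L\|_1\le\epsilon'-\epsilon$. Therefore

$$0\le J_\epsilon-J_{\epsilon'}\le\operatorname{Lip}(R)\,(\epsilon'-\epsilon)/\nu.$$

Finally, statement 4 and right-continuity at $0$ imply statement 1. $\square$

**Proof of Corollary 4.7.** Suppose the equilibrium is unique for every toll. The construction in Step 1 above excludes negative minors. It also excludes zero minors, since a kernel vector of $(N_\sigma)_{II}$ would give a segment of equilibria through $\theta\mathbf 1_I$. So all principal minors are positive.

A nonzero $v$ with $v\circ N_\sigma^\top v\le0$ and support $U$ would make $(N_\sigma)_{UU}^\top+D$ singular for some nonnegative diagonal $D$. The expansion (5.5) rules this out. Each $N_\sigma$ is therefore row sufficient, and the game is stable.

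Conversely, if the game is stable and no minor vanishes, all minors are positive by Step 1. Then $f$ has positive determinant on every cell. Its zeros are finite in number, and each has degree at least one by the argument of Step 3. Hence there is exactly one.

Each minor is a polynomial in $M$ that is positive at $M=-\mathrm{Id}$. This proves the last assertion. $\square$

## 6 Discussions

In a principal–agent problem, the leader selects the equilibrium. Her objective $\bar J_\epsilon(\alpha)$ is the maximum of $R$ over $\epsilon$-Nash flows, and her value is $\bar V(\epsilon)=\sup_\alpha\bar J_\epsilon(\alpha)$. It is observed in [7, Section 6] that right-continuity of $\bar V$ may fail with infinitely many actions, which blocks the sensitivity analysis there.

Our bounds are uniform in the action, so they apply. Theorem 3.2, used with $-R$, gives

$$0\le\bar V(\epsilon')-\bar V(\epsilon)\le\Lambda\omega_\kappa(\epsilon,\epsilon')$$

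on $\mathcal G(\kappa,\Lambda)$. Hence $\bar V$ is continuous at every positive $\epsilon\ge\kappa$, for any action set. This threshold is exact. Given $\epsilon<\kappa$, let action $k\in\mathbb N$ lead to Example 2.2 with $c=\epsilon+1/k$ and leader reward $\Lambda p$. Then $\bar V(\epsilon)=\Lambda\epsilon/\kappa$, while $\bar V(\epsilon')=\Lambda$ for every $\epsilon'>\epsilon$.

Theorem 3.4 also holds for the principal, with the same $\Delta$. For the upper bound, its proof applied to $-R$ shows that her estimated objective at $\epsilon+2\delta$, minus $\bar J_\epsilon$, lies in $[-\eta,\Delta-\eta]$. For the lower bound, use the reward $\Lambda p$ and exchange the two values of $c$ in the true games.

Two questions remain open. First, the implications $3\Rightarrow4\Rightarrow1$ in Theorem 4.6 do not use reachability, but our proof of $1\Rightarrow3$ does, and we do not know whether it can be removed. Second, for smooth games that are neither affine nor potential, we have a sufficient condition for stability ($\kappa=0$ under every toll) and a necessary one (a connected equilibrium set under every toll), but no exact criterion on the data.
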